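# Instance-Optimal Private Estimation of the Sampling Distribution of the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private estimation, in the uniform norm, of the sampling distributions of the sample mean and of Student's $t$-statistic. We assume a known bound on the standardized $q$-th moment, where $3<q\le\infty$, and take $1/n\le\varepsilon\le1$. For the $t$-statistic we give an $\varepsilon$-differentially private estimator that needs no bound on location or scale. Its expected error is $O(n^{-1}+n^{-1/2}(n\varepsilon)^{-(1-3/q)}+\Delta_n(P))$, where $\Delta_n(P)$ is the error of the one-term Edgeworth expansion at the data distribution $P$. We prove a matching local minimax lower bound at every such $P$, discrete or not, for large $n$ and up to a constant depending on $P$. When the density is bounded below on an interval, the first two terms give the minimax rate. For the unstudentized mean with variance in a fixed known range, the optimal rate is $n^{-1/2}+(n\varepsilon)^{-(1-2/q)}$.

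## 1 Introduction

Calibrating a confidence set requires an estimate of the sampling distribution of a statistic. For the studentized mean of smooth, light-tailed data, the bootstrap provides one with error of order $1/n$, whereas the normal approximation typically has error of order $n^{-1/2}$. When the data are sensitive, we would like to know how much of this accuracy survives differential privacy.

Chadha, Duchi and Kuditipudi [6] addressed this question by privately aggregating little bootstraps. They state upper bounds, informally and under the regularity conditions of classical bootstrap theory. The table compares their bounds with ours for bounded data, with a known bound on the ratio of range to standard deviation. Our first entry assumes that the variance lies in a known range. Our second assumes an Edgeworth remainder of order $1/n$, as in the classical theory.

| Statistic | [6], one threshold | [6], all thresholds | This work, all thresholds |
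|---|---|---|---|
| Mean | $\varepsilon^{-1/2}n^{-1/2}$ | $\tilde O(\varepsilon^{-1/2}n^{-1/2})$ | $n^{-1/2}+\varepsilon^{-1}n^{-1}$ |
| Studentized mean | $\varepsilon^{-1}n^{-1}$ | $\tilde O(\varepsilon^{-1/2}n^{-3/4})$ | $n^{-1}+\varepsilon^{-1}n^{-3/2}$ |

Both of our rates are minimax optimal, and both equal the non-private rate as soon as $\varepsilon\ge n^{-1/2}$. We also find the optimal rates under a bound on any moment of order $q>3$.

Our strongest result needs no smoothness condition. We show that the part of the sampling distribution missed by the one-term Edgeworth expansion cannot be estimated, with or without privacy. Consequently a single private estimator attains the local minimax rate at every distribution satisfying the moment bound, including those for which the expansion fails. Our results concern the mean, and we make no claims about other statistics.

### 1.1 Preliminaries

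Let $X_1,\dots,X_n$ be i.i.d. from a law $P$ on $\mathbb R$, with mean $\mu(P)$ and standard deviation $\sigma(P)\in(0,\infty)$. Write $Z=(X-\mu)/\sigma$, and let $\gamma(P)=\mathbb EZ^3$ be the skewness. For $q\in(3,\infty]$ and $K\ge1$, define
$$\mathcal P_q(K)=\{P:\|Z\|_q\le K\}.$$
With $\hat\sigma^2$ the unbiased sample variance, our targets are
$$J_n(t,P)=\mathbb P(\sqrt n(\mu-\bar X)\le t),\qquad J_n^{\rm st}(t,P)=\mathbb P(\sqrt n(\bar X-\mu)\le t\hat\sigma).$$
We write $J_n(P)$ and $J_n^{\rm st}(P)$ for these functions of $t$, and $\|\cdot\|$ for the supremum norm.

**Definition 1.1** ([10]). A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P(M(x)\in E)\le e^\varepsilon\mathbb P(M(x')\in E)+\delta$ for all events $E$ and all $x,x'\in\mathbb R^n$ differing in one entry. It is $\varepsilon$-DP if this holds with $\delta=0$.

Let $\Phi$ and $\phi$ be the standard normal CDF and density. The one-term Edgeworth expansion and its error are
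$$\Psi_g(t)=\Phi(t)+\frac{g}{6\sqrt n}(2t^2+1)\phi(t),\qquad \Delta_n(P)=\|J_n^{\rm st}(P)-\Psi_{\gamma(P)}\|.$$
For a numerical constant $b>0$ we have
$$\|\Psi_g-\Psi_{g'}\|=b\,|g-g'|/\sqrt n.\tag{1}$$

Throughout, $n\ge3$ and $0<\varepsilon\le1$. With the convention $1/\infty=0$, set
$$N=1+n\varepsilon,\qquad \rho_k=n^{-1/2}+N^{k/q-1}\quad(k=2,3),\qquad \kappa_n=n^{1-\min(q,4)/2}.$$
Thus $\kappa_n=1/n$ for $q\ge4$, and $\kappa_n\le2n^{-1/2}\rho_3$ in all cases. Unless we say otherwise, the positive constants $c,C,n_0$ depend only on $(q,K)$ and may change from line to line.

### 1.2 Related work

The closest work is [6] and its successor [7]. The latter obtains coverage error $\tilde O(n^{-1/2})$ for a broad class of estimators and leaves higher-order accuracy open. Other private resampling methods include those of Wang et al. [20], Dette and Graw [8] and Pandey et al. [19]. They apply to more general statistics, but to our knowledge they give neither higher-order bounds nor lower bounds for estimating sampling distributions.

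Without privacy, Beran [3] showed that the bootstrap and the estimated Edgeworth expansion are asymptotically minimax under regularity assumptions. For fixed $P$, the remainder $\Delta_n(P)$ is $O(1/n)$ if $\mathbb EX^8<\infty$ and $(X,X^2)$ satisfies Cramér's condition [13], or if $\mathbb EX^4<\infty$ and $P$ has an absolutely continuous component [12]. It is $o(n^{-1/2})$ for non-lattice $P$ with three moments [4]. Our lower bound averages over a smooth prior to remove the effects of discreteness. This idea underlies Woodroofe's very weak expansions [21]; we use it to bound a risk from below.

Clipping, and contamination by a distant point, are the standard tools for private estimation with heavy tails [2, 15]. Our scale equation is that of Huber's Proposal 2 [14]. Range assumptions under pure privacy are studied in [9, 16], and our two-point benchmark follows [5, 17].

## 2 Main Results

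### 2.1 Upper bounds

We first remove the unknown location. Let $m=\lfloor n/3\rfloor$ and
$$Y_j=(2X_{3j-2}-X_{3j-1}-X_{3j})/\sqrt6,\qquad j\le m.$$
These variables have mean $0$, variance $\sigma^2$ and third moment $\gamma\sigma^3/\sqrt6$. Let $[x]_\tau$ denote the projection of $x$ onto $[-\tau,\tau]$. For $s\ge0$, put
$$\tau=64K^3N^{1/q},\qquad A(s)=\frac1m\sum_j[sY_j]_\tau^2,\qquad B(s)=\frac1m\sum_j[sY_j]_\tau^3.$$
The function $A$ is continuous, nondecreasing and eventually constant. For the unstudentized mean, we use it to estimate the scale.

> **Algorithm 1: Private normal approximation**
>
> **Input:** data $X_{1:n}$, range parameter $R\ge1$
>
> 1. Set $\lambda\leftarrow m\varepsilon/(2\tau^2)$.
> 2. Draw $\tilde v$ from $[-\log(eR),\log(eR)]$ with density proportional to $\exp(-\lambda|A(e^{-v})-1|)$.
> 3. **Return** $\widehat J_n(t)=\Phi(te^{-\tilde v})$.

**Theorem 1.** *Algorithm 1 is $\varepsilon$-DP. If $P\in\mathcal P_q(K)$ and $\sigma(P)\in[1/R,R]$, then*
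$$\mathbb E\|\widehat J_n-J_n(P)\|\le C\rho_2+C\log(R)\exp(-cN^{1-2/q}).$$

For fixed $R$ the bound is $O(\rho_2)$. After studentization no range is needed, because we never have to release the scale. Although the empirical scale can be very sensitive to one observation, the clipped third moment measured on that scale is not.

> **Algorithm 2: Private Edgeworth approximation**
>
> **Input:** data $X_{1:n}$
>
> 1. Let $\hat s$ be the smallest $s\ge0$ with $A(s)=\min\{1,\sup A\}$.
> 2. Draw $\xi\sim{\rm Lap}(0,5\tau^3/(m\varepsilon))$ and set $\tilde\gamma\leftarrow[\sqrt6\,(B(\hat s)+\xi)]_{K^3}$.
> 3. **Return** $\widehat J_n^{\rm st}=\Psi_{\tilde\gamma}$.

Since $A$ is piecewise linear in $s^2$, sorting finds $\hat s$ in $O(n\log n)$ operations.

**Theorem 2.** *Algorithm 2 is $\varepsilon$-DP on all of $\mathbb R^n$. For every $P\in\mathcal P_q(K)$,*
$$\mathbb E\|\widehat J_n^{\rm st}-J_n^{\rm st}(P)\|\le C\left(\frac1n+\frac{1}{\sqrt n\,(1+n\varepsilon)^{1-3/q}}\right)+\Delta_n(P).$$

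The next proposition controls the remainder uniformly over a class. It is classical in kind (compare [12]), and we prove it because we need the uniformity. For $\nu\in(0,1]$, let $\mathcal D_\nu$ contain the laws for which the distribution of $Z$ dominates $\nu$ times Lebesgue measure on some interval of length $\nu$.

**Proposition 1.** *If $P\in\mathcal P_q(K)\cap\mathcal D_\nu$, then $\Delta_n(P)\le C\kappa_n$, where $C$ depends only on $(q,K,\nu)$.*

On this class and with $q=4$, Theorem 2 gives $O(\varepsilon^{-1/4}n^{-3/4})$, already below the uniform bound of [6]. With $q=6$ it gives $O(\varepsilon^{-1/2}n^{-1})$ for all thresholds at once, which is no larger than their bound for a single threshold.

### 2.2 Lower bounds

For discrete data, $\Delta_n(P)$ can be as large as $n^{-1/2}$. One might hope that a resampling method would recover some of this term. To show that no method can, we compare against mechanisms that are told the truth is one of two distributions.

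**Definition 2.1.** For $P\in\mathcal P_q(K)$, let $\mathcal N(P)$ be the set of $Q\in\mathcal P_q(4K)$ with $|\mu(Q)-\mu(P)|\le\sigma(P)$ and $\sigma(Q)/\sigma(P)\in[1/2,2]$. The *local minimax risk* is
$$\mathfrak R(P)=\sup_{Q\in\mathcal N(P)}\ \inf_M\ \max_{P'\in\{P,Q\}}\mathbb E_{P'}\|M(X_{1:n})-J_n(P')\|,$$
where $M$ ranges over all $(\varepsilon,\varepsilon)$-DP mechanisms. Define $\mathfrak R^{\rm st}(P)$ in the same way from $J_n^{\rm st}$.

The infimum includes every $(\varepsilon,\delta)$-DP mechanism with $\delta\le\varepsilon$. At $\varepsilon=1$ it includes every non-private estimator.

**Theorem 3.** *Let $P\in\mathcal P_q(K)$.*

*(a) For $n\ge n_0$ and all $\varepsilon\in(0,1]$,*
$$\mathfrak R(P)\ge cN^{2/q-1}-Cn^{-1/2},\qquad \mathfrak R^{\rm st}(P)\ge c\left(\Delta_n(P)+n^{-1/2}N^{3/q-1}\right)-C\kappa_n.$$

*(b) There are $c_P>0$ and $n_P$, depending only on $(P,q,K)$, such that for $n\ge n_P$ and all $\varepsilon\in(0,1]$,*
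$$\mathfrak R(P)\ge c_P\,\rho_2,\qquad \mathfrak R^{\rm st}(P)\ge c_P\left(n^{-1/2}\rho_3+\Delta_n(P)\right).$$

Part (b) matches Theorem 2 term by term, and it matches Theorem 1 for fixed $R$. It also yields the worst-case rates.

**Corollary 1.** *Fix $q>3$, $K\ge7$, $R\ge2$ and $0<\nu\le1/30$. For large $n$, uniformly in $\varepsilon\in(0,1]$, the minimax risk of $\varepsilon$-DP mechanisms is of order*

- *$\rho_2$ for estimating $J_n$ over $\{P\in\mathcal P_q(K):\sigma(P)\in[1/R,R]\}$;*
- *$n^{-1/2}\rho_3$ for estimating $J_n^{\rm st}$ over $\mathcal P_q(K)\cap\mathcal D_\nu$.*

In particular, the bootstrap rate $1/n$ is attainable on the second class exactly when $q\ge6$ and $\varepsilon\gtrsim n^{-(q-6)/(2q-6)}$. For $q=\infty$ this threshold is $n^{-1/2}$.

### 2.3 From CDFs to critical values

The output of Algorithm 2 is continuous, with limits $0$ and $1$. For $\alpha\in(0,1)$, let $\hat t_\alpha$ be the smallest solution of $\widehat J_n^{\rm st}(t)=\alpha$. Then $\mathbb E\sup_\alpha|J_n^{\rm st}(\hat t_\alpha,P)-\alpha|$ obeys the bound of Theorem 2, and all these critical values together cost a single budget $\varepsilon$. This is a statement about calibration. Releasing an interval also requires a private center and scale, whose noise we do not analyze.

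## 3 Proofs

### 3.1 Proofs of Theorems 1 and 2

**Privacy.** Changing one observation changes at most one $Y_j$. Marking the neighboring dataset with primes, we have $\|A-A'\|\le\tau^2/m$ and $\|B-B'\|\le2\tau^3/m$. Hence Algorithm 1 is an $\varepsilon$-DP exponential mechanism [18].

The map $x\mapsto x^{3/2}$ is $\frac32\tau$-Lipschitz on $[0,\tau^2]$. As $s$ increases, no $[sY_j]_\tau$ changes sign and every $[sY_j]_\tau^2$ is nondecreasing. Therefore
$$|B(s_1)-B(s_2)|\le\tfrac32\tau\,|A(s_1)-A(s_2)|\qquad\text{for all }s_1,s_2.$$
Since $A(\hat s)=\min\{1,\sup A\}$, we have $|A(\hat s)-A'(\hat s')|\le\tau^2/m$, and so $|A(\hat s)-A(\hat s')|\le2\tau^2/m$. It follows that
$$|B(\hat s)-B'(\hat s')|\le|B(\hat s)-B(\hat s')|+2\tau^3/m\le5\tau^3/m.$$
Thus Algorithm 2 post-processes an $\varepsilon$-DP Laplace mechanism [10].

**Concentration.** Rescale so that $\sigma=1$. This leaves $B(\hat s)$ unchanged and translates the interval in Algorithm 1 to one containing $[-1,1]$. We have $\|Y_1\|_q\le2K$, so $\mathbb E|Y_1|^q\le\tau^q/N$ for finite $q$, while $|Y_1|\le\tau$ for $q=\infty$. For $k\in\{2,3\}$ this gives
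$$\mathbb E|Y_1|^k1\{|Y_1|>\tau\}\le\tau^k/N,\qquad \mathbb E[Y_1]_\tau^{2k}\le(2K)^{2k}+\tau^{2k}/N.$$
Because $N\le2n$, we obtain
$$\|A(1)-1\|_2\le C\rho_2,\qquad \|B(1)-\gamma/\sqrt6\|_2\le C\rho_3,\qquad \Big\|\frac1m\sum_j|[Y_j]_\tau|^3\Big\|_2\le C.\tag{2}$$

Let $A_0=m^{-1}\sum_jY_j^21\{|Y_j|\le\tau/2\}$. Its mean is at least $1-2\mathbb E|Y_1|^3/\tau\ge3/4$, and its standard deviation is at most $C\rho_2$. By Chebyshev's inequality, the event
$$\mathcal E=\{A_0\ge1/2,\ |A(1)-1|\le1/4\}$$
fails with probability at most $C\rho_2^2\le C\rho_2$. On $\mathcal E$,
$$A(s_2)-A(s_1)\ge(s_2^2-s_1^2)/2\qquad(0\le s_1\le s_2\le2).\tag{3}$$
In particular $A(2)>1$. Hence $A(\hat s)=1$ and
$$|\hat s^2-1|\le2|A(1)-1|\le1/2.\tag{4}$$

**Accuracy of Algorithm 2.** For $y\ne0$, the ratio $[sy]_\tau/[y]_\tau$ lies between $1$ and $s$. Therefore
$$|B(\hat s)-B(1)|\le|\hat s^3-1|\cdot\frac1m\sum_j|[Y_j]_\tau|^3.$$
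By (2), (4) and Cauchy–Schwarz, the expectation of this quantity on $\mathcal E$ is at most $C\rho_2\le C\rho_3$. If $n\varepsilon\ge1$, then $\mathbb E|\xi|\le C\rho_3$. Since $|\gamma|\le K^3$, the final projection does not increase the error, and $|\tilde\gamma-\gamma|\le2K^3$ always. This last bound handles both $\mathcal E^c$ and the case $n\varepsilon<1$, in which $\rho_3\ge1/2$. So $\mathbb E|\tilde\gamma-\gamma|\le C\rho_3$, and (1) proves Theorem 2.

**Accuracy of Algorithm 1.** We may assume $n\varepsilon\ge1$ and $\lambda\ge4$, since otherwise $\rho_2\ge c$. Then $\lambda\asymp N^{1-2/q}$. Work on $\mathcal E$ and put $\hat v=-\log\hat s$, so that $|\hat v|<1/2$. By (3), (4) and monotonicity,
$$|A(e^{-v})-1|\ge\tfrac14\min\{|v-\hat v|,\tfrac14\}\qquad\text{for all }v.$$
Also $A(s)/A(\hat s)$ lies between $1$ and $s^2/\hat s^2$, so $|A(e^{-v})-1|\le3|v-\hat v|$ when $|v-\hat v|\le1/4$. The normalizing constant in step 2 is therefore at least $c/\lambda$, and
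$$\mathbb E[\min\{|\tilde v-\hat v|,1\}\mid X_{1:n}]\le C\lambda\left(\lambda^{-2}+\log(eR)e^{-\lambda/16}\right)\le C/\lambda+C\log(R)e^{-\lambda/32}.$$
By (2) and (4), $\mathbb E|\hat v|1_{\mathcal E}\le C\rho_2$. Finally, $\sup_t|\Phi(te^{-v})-\Phi(t)|\le\min\{|v|,1\}$, and the Berry–Esseen theorem [11, XVI.5] gives
$$\|J_n(P)-\Phi(\cdot/\sigma(P))\|\le3K^3/\sqrt n.\tag{5}$$
Theorem 1 follows. ∎

### 3.2 Expansions without smoothness

We begin with a form of Lindeberg's replacement argument.

**Lemma 1.** *Let $(\xi_i,\zeta_i)\in\mathbb R\times\mathbb R^2$ be finitely many independent centered vectors, and put $W=\sum\xi_i$ and $V=\sum\zeta_i$. Suppose that $|\xi_i|\le L$, $\mathbb EW^2\le1$ and $\sum\mathbb E(\xi_i^4+|\zeta_i|^2)\le L\beta$. Let $G$ be centered normal with variance $\mathbb EW^2$, and let $g$ and its first six derivatives be bounded by $Le^{2|w|}$. Then, with constants depending only on $L$, we have $\mathbb Ee^{3|W|}\le C$, $\mathbb E[e^{2|W|}|V|^2]\le C\beta$, and*
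$$\mathbb Eg(W)=\mathbb Eg(G)+\tfrac16\mathbb E[W^3]\,\mathbb Eg'''(G)+O(\beta),\qquad \mathbb E[Vg(W)]=\mathbb E[WV]\,\mathbb Eg'(G)+O(\beta).$$

*Proof.* Call $S$ a hybrid if it arises from $W$ by replacing some terms with independent centered normals of the same variances and omitting at most one term. Since $\mathbb Ee^{u\xi_i}\le\exp(C\mathbb E\xi_i^2)$ for $|u|\le3$, every hybrid satisfies $\mathbb Ee^{3|S|}\le C$.

Under the law with density proportional to $e^{\pm2W}$, the pairs remain independent. Each $\zeta_i$ then has second moment at most $C\mathbb E|\zeta_i|^2$, and mean of norm at most $C\|\zeta_i\|_2\|\xi_i\|_2$. Summing and applying Cauchy–Schwarz gives the second claim.

Cauchy–Schwarz also shows that $\max_i\mathbb E\xi_i^2$, $\sum\mathbb E|\xi_i|^3$ and $\sum\mathbb E|\xi_i\zeta_i|$ are $O(\sqrt\beta)$, and that $\sum\mathbb E\xi_i^2|\zeta_i|=O(\beta)$. Replacing terms one at a time, with a third-order Taylor remainder, gives
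$$\mathbb Ef(S)=\mathbb Ef(G)+O(\sqrt\beta)\tag{6}$$
for every hybrid $S$ and $f\in\{g',g'''\}$. With a fourth-order remainder, the same argument gives
$$\mathbb Eg(W)-\mathbb Eg(G)=\tfrac16\sum_i\mathbb E[\xi_i^3]\,\mathbb Eg'''(S_i)+O(\beta)$$
for certain hybrids $S_i$. Likewise,
$$\mathbb E[\zeta_ig(W)]=\mathbb E[\zeta_i\xi_i]\,\mathbb Eg'(W-\xi_i)+O(\mathbb E\xi_i^2|\zeta_i|).$$
Substituting (6) into the last two displays completes the proof. ∎

Call a law *normalized* if it has mean $0$, variance $1$ and support in $[-\sqrt n,\sqrt n]$. For such a law, write
$$a=\gamma/\sqrt n,\qquad \beta=\mathbb EZ^4/n,\qquad W=n^{-1/2}\sum_iZ_i.$$
Then $1/n\le\beta\le1$ and $a^2\le\beta$. Define the exponential tilts
$$Q_u(dz)=e^{uz/\sqrt n-\Lambda(u)/n}P(dz),\qquad \Lambda(u)=n\log\mathbb Ee^{uZ/\sqrt n}.$$
Fix an infinitely differentiable probability density $\pi$ supported in $[-1/2,1/2]$. The next lemma is the key step. It says that the Edgeworth expansion always holds on average over the tilts.

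**Lemma 2.** *For every normalized $P$ and an absolute constant $C$,*
$$\Big\|\int J_n^{\rm st}(Q_u)\,\pi(u)\,du-\Psi_{\gamma(P)}\Big\|\le C\beta.$$

*Proof.* All constants here are absolute; in particular they do not depend on $t$.

*Step 1: the cumulant function.* For $|u|\le1$ we have $e^{-2}\le dQ_u/dP\le e$. For $k\ge2$, the derivative $\Lambda^{(k)}(u)$ is $n^{1-k/2}$ times the $k$-th cumulant of $Q_u$. Hence $\Lambda''\ge e^{-2}$, $|\Lambda^{(k)}|\le C_k$ and $|\Lambda^{(4)}|\le C\beta$. Taylor's theorem gives
$$\Lambda(u)=u^2/2+au^3/6+O(\beta),\qquad d(u):=\Lambda'(u)-u=au^2/2+O(\beta).\tag{7}$$

*Step 2: averaging smooths the indicator.* The mean of $Q_u$ is $\Lambda'(u)/\sqrt n$, and $dQ_u^n/dP^n=e^{uW-\Lambda(u)}$. So the average in the lemma, evaluated at $t$, equals $\mathbb E_PF(W,W-t\hat\sigma)$, where
$$F(w,y)=\int1\{\Lambda'(u)\ge y\}\,e^{uw-\Lambda(u)}\pi(u)\,du=\int_y^\infty p(w,x)\,dx.$$
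Here $p(w,\Lambda'(u))=e^{uw-\Lambda(u)}\pi(u)/\Lambda''(u)$ for $|u|\le1$, and $p=0$ elsewhere.

By Step 1, $F$ and its partial derivatives of any fixed order are bounded by $Ce^{|w|}$. Derivatives involving $y$ vanish unless $|y|\le C$. When $y=w-t\sqrt{1+U}$ with $|U|\le1/2$, that condition forces $|t|\le C(1+|w|)$.

Put $g_0(w)=F(w,w-t)$ and $g_1(w)=\frac t2p(w,w-t)$. Both functions satisfy the hypothesis of Lemma 1, and for all $U\ge-1$,
$$|F(w,w-t\sqrt{1+U})-g_0(w)-Ug_1(w)|\le Ce^{2|w|}U^2.$$
For $|U|\le1/2$ this is Taylor's theorem. Otherwise it follows by bounding each term separately.

*Step 3: normal approximation.* Take $U=\hat\sigma^2-1$ and $V=n^{-1}\sum(Z_i^2-1)$, so that $U=V+(V+1-W^2)/(n-1)$. Lemma 1 gives
$$\mathbb E[e^{2|W|}U^2]\le C\beta,\qquad \mathbb E[e^{2|W|}|U-V|]\le C/n.\tag{8}$$
Moreover $\mathbb EW^3=\mathbb EWV=a$. Let $H_3(x)=x^3-3x$. By Lemma 1 and Gaussian integration by parts, the average equals
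$$\mathbb E\left[g_0(G)\left(1+\tfrac a6H_3(G)\right)\right]+a\,\mathbb E[Gg_1(G)]+O(\beta).$$

*Step 4: evaluation.* Since $e^{uw}\phi(w)=e^{u^2/2}\phi(w-u)$, the two expectations sum to $\int I(u)\pi(u)\,du$, where, with $d=d(u)$,
$$I(u)=e^{u^2/2-\Lambda(u)}\left\{\int_{-\infty}^{t+d}\left(1+\tfrac a6H_3(x+u)\right)\phi(x)\,dx+\frac{at}2(t+d+u)\phi(t+d)\right\}.$$
Direct integration gives
$$\int_{-\infty}^tH_3(x+u)\phi(x)\,dx=u^3\Phi(t)-(t^2-1+3ut+3u^2)\phi(t).$$
Using (7) and $a^2\le\beta$, we find
$$\begin{aligned}I(u)&=\Phi(t)+a\phi(t)\left\{\frac{u^2}2-\frac{t^2-1+3ut+3u^2}6+\frac{t(t+u)}2\right\}+O(\beta)\\&=\Psi_{\gamma(P)}(t)+O(\beta).\end{aligned}$$
In the first line, the two terms $\pm au^3\Phi(t)/6$ have cancelled. ∎

**Truncation.** Let $P\in\mathcal P_q(K)$ have mean $0$ and variance $1$, and let $P^\circ$ be $P$ conditioned on $|Z|\le\sqrt n/2$. Markov's inequality gives $\mathbb E|Z|^k1\{|Z|>\sqrt n/2\}\le C\kappa_nn^{(k-2)/2}$ for $k=0,1,2,3$. Hence, for $n\ge n_0$,
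$$n\,{\rm TV}(P,P^\circ)+\sqrt n\,|\mu(P^\circ)|+|\sigma(P^\circ)-1|+\|\Psi_{\gamma(P^\circ)}-\Psi_{\gamma(P)}\|\le C\kappa_n.\tag{9}$$
The standardization of $P^\circ$ is then normalized, with $\beta\le C\kappa_n$.

### 3.3 Proof of Proposition 1

Constants may now also depend on $\nu$, and we may assume $n\ge n_0$.

*Reduction.* Standardize $P$. By (8), under $P^\circ$ we have $\hat\sigma\ge1/2$ with probability $1-O(\kappa_n)$. Together with (9), this gives
$$J_n^{\rm st}(t-C\kappa_n,P^\circ)-C\kappa_n\le J_n^{\rm st}(t,P)\le J_n^{\rm st}(t+C\kappa_n,P^\circ)+C\kappa_n.$$
The interval in the definition of $\mathcal D_\nu$ has center $z_0$ with $|z_0|\le1/\nu$, because $\mathbb EZ^2=1$. So $P^\circ\in\mathcal D_{\nu/2}$ for large $n$. As $\Psi_\gamma$ is $C$-Lipschitz, it suffices to prove $\Delta_n(P)\le C\beta$ for normalized $P\in\mathcal D_\nu$.

Let $S^2=n^{-1}\sum Z_i^2$ and $x=t\sqrt{n/(n-1+t^2)}$. Then $\{W\le t\hat\sigma\}=\{W\le xS\}$. Also $|\Psi_\gamma(x)-\Psi_\gamma(t)|\le C/n$. Indeed, for $t^2\le n$ we have $|x-t|\le C(1+|t|^3)/n$ and $|x|\ge|t|/\sqrt2$, while for $t^2>n$ we have $x^2\ge n/2$.

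*Splitting.* We extract a smooth component, as in [1]. The map $(z_1,z_2)\mapsto(y_1,y_2)=(z_1+z_2,z_1^2+z_2^2)$ is injective on $\{z_1<z_2\}$, with Jacobian $2(z_2-z_1)$. So the law of $(Z_1+Z_2,Z_1^2+Z_2^2)$ dominates $\nu/2$ times Lebesgue measure on
$$\{|y_1-2z_0|\le\nu/2,\ \ 0<2y_2-y_1^2\le\nu^2/4\}.$$
This set contains an axis-parallel square of side $2r$, where $r>0$ depends only on $\nu$. We may therefore represent the $j$-th pair as
$$(Z_{2j-1}+Z_{2j},\ Z_{2j-1}^2+Z_{2j}^2)=(T_j+I_jU_j,\ T_j').$$
Here $I_j$ is Bernoulli with mean $2r^2\nu$, and $U_j$ is uniform on $[-r,r]$ and independent of $(T_j,T_j',I_j)$. If $n$ is odd, leave the last observation unsplit.

Write $W=W'+n^{-1/2}\sum I_jU_j$. Put $D=\frac{r^2}{3n}\sum I_j$ and $D_0=\mathbb ED\asymp1$. The CDF of a standardized sum of $k$ i.i.d. uniforms is within $C/k$ of $\Phi$ [11, XVI.4]. Since $\mathbb P(D<D_0/2)\le C/n$, integrating out the $U_j$ gives
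$$\mathbb P(W\le xS)=\mathbb E\left[\Phi\big((xS-W')/\sqrt D\big)1\{D>0\}\right]+O(1/n).$$

*Expansion.* Let $V=(V_1,V_2)=(S^2-1,D-D_0)$ and $h(y)=\Phi(y/\sqrt{D_0})$. As in Step 2 of Lemma 2, the integrand equals
$$h(x-W')+\tfrac x2V_1h'(x-W')+\tfrac12V_2h''(x-W')+O(e^{2|W'|}|V|^2).$$
This holds uniformly in $x$, since the Gaussian decay of the derivatives of $h$ bounds each power of $x$ by a power of $1+|W'|$.

Lemma 1 applies to $(W',V)$, with one summand per pair and one for any unsplit observation. We have
$$\mathbb EW'^2=1-D_0,\qquad \mathbb EW'V_1=a,\qquad \mathbb EW'^3+3\,\mathbb EW'V_2=\mathbb EW^3=a.$$
For $G\sim N(0,1-D_0)$ we have $\mathbb Eh^{(k)}(x-G)=\Phi^{(k)}(x)$. Hence
$$\mathbb P(W\le xS)=\Phi(x)-\tfrac a6\Phi'''(x)-\tfrac{ax}2\Phi''(x)+O(\beta)=\Psi_\gamma(x)+O(\beta).\qquad∎$$

### 3.4 Proofs of Theorem 3 and Corollary 1

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

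**Lemma 3.** *Suppose that ${\rm TV}(P,P_1)\le\eta$ and $d_H^2(P_1,Q)\le h/n\le1$. For $J\in\{J_n,J_n^{\rm st}\}$ and any $(\varepsilon,\varepsilon)$-DP mechanism $M$,*
$$\max_{P'\in\{P,Q\}}\mathbb E_{P'}\|M-J(P')\|\ge\tfrac12\left(\tfrac12e^{-2h}-3n\eta\varepsilon\right)\|J(P)-J(Q)\|.$$

*Proof.* Let $M_P$ be the law of the output under $P$. By the triangle inequality, the two risks sum to at least $(1-{\rm TV}(M_P,M_Q))\|J(P)-J(Q)\|$.

The outputs on neighboring datasets are within $e^\varepsilon-1+\varepsilon\le3\varepsilon$ in total variation. Samples from $P$ and $P_1$ can be coupled to differ in at most $n\eta$ entries on average, so ${\rm TV}(M_P,M_{P_1})\le3n\eta\varepsilon$. Finally, Le Cam's inequality gives
$$1-{\rm TV}(P_1^n,Q^n)\ge\tfrac12\left(1-d_H^2(P_1,Q)/2\right)^{2n}\ge\tfrac12e^{-2h}.\qquad∎$$

**The alternatives.** Given $P_1\in\mathcal P_q(3K)$ and $n\ge n_0$, standardize it, truncate it, standardize again, tilt by $|u|\le1/2$, and return to the original units. Call the resulting family $\mathcal Q(P_1)$. It has three properties.

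1. Each member $Q$ satisfies $d_H^2(P_1,Q)\le h_0/n$, where $h_0$ depends only on $(q,K)$. This follows from (9) and from $\mathbb E(e^{uZ/\sqrt n}-1)^2\le C/n$ for normalized laws.
2. In units of $\sigma(P_1)$, the mean and standard deviation of $Q$ differ from those of $P_1$ by $o(1)$, uniformly. The tilting density is at most $e^{1/2}$, and $3e^{1/6}<4$, so $Q\in\mathcal P_q(4K)$.
3. By Lemma 2, (9) and convexity of the norm, for any $P$,
$$\sup_{Q\in\mathcal Q(P_1)}\|J_n^{\rm st}(P)-J_n^{\rm st}(Q)\|\ge\|J_n^{\rm st}(P)-\Psi_{\gamma(P_1)}\|-C\kappa_n.\tag{10}$$

From now on, standardize $P$ and write $\gamma=\gamma(P)$. The variance and the skewness are smooth functions of the first three moments. Their influence functions at $P$ are
$$\psi_2(z)=z^2-1,\qquad \psi_3(z)=z^3-\gamma-3z-\tfrac32\gamma(z^2-1).$$

**Proof of (a).** Let $\eta=\eta_0/N$, for a small constant $\eta_0$. Choose $z_*$ with $|z_*|=2\eta^{-1/q}$ and $\gamma z_*\le0$, and let $P_*=(1-\eta)P+\eta\delta_{z_*}$. The $L^q$ norm of $X$ under $P_*$ is at most $9^{1/3}K$, and the first three moments move by $O(\eta|z_*|^3)=O(\eta^{1-3/q})$. For small $\eta_0$, therefore, $P_*\in\mathcal P_q(3K)$, and $\mathcal N(P)$ contains $P_*$, $\mathcal Q(P)$ and $\mathcal Q(P_*)$.

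The choice of sign and $|z_*|\ge2$ give $|\psi_3(z_*)|\ge|z_*|^3/4$. Since $\gamma(P_*)-\gamma=\eta\psi_3(z_*)+O(\eta^2z_*^6)$, we obtain, for small $\eta_0$,
$$|\gamma(P_*)-\gamma|\ge\eta^{1-3/q},\qquad \sigma^2(P_*)-1=\eta(z_*^2-1)-\eta^2z_*^2\ge2\eta^{1-2/q}.\tag{11}$$
Require also $\eta_0\le e^{-2h_0}/12$, and note that $n\eta\varepsilon\le\eta_0$.

Lemma 3 with $P_1=Q=P_*$, together with (5) and (11), gives the bound on $\mathfrak R(P)$. Lemma 3 and (10) give
$$\mathfrak R^{\rm st}(P)\ge c\,\|J_n^{\rm st}(P)-\Psi_{\gamma(P_1)}\|-C\kappa_n\qquad\text{for }P_1\in\{P,P_*\}.$$
For $P_1=P$ the norm is $\Delta_n(P)$. The sum of the two norms is at least $b\,\eta^{1-3/q}/\sqrt n$, by (1) and (11). This proves (a).

**Proof of (b).** If $q<4$, then $\kappa_n$ and $1/n$ are $o(n^{-1/2}N^{3/q-1})$ uniformly in $\varepsilon$, so the studentized bound follows from (a). It remains to prove
$$\mathfrak R(P)\ge c_Pn^{-1/2},\qquad\text{and}\qquad \mathfrak R^{\rm st}(P)\ge c_P/n\ \text{ when }q\ge4.\tag{12}$$
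A suitable convex combination of (12) and (a) then gives (b). Let $k=2$ for the first claim and $k=3$ for the second.

*Case 1: $\psi_k(Z)$ is not almost surely zero.* Put $g={\rm sign}\,\psi_k-\mathbb E\,{\rm sign}\,\psi_k(Z)$ and $dP_1=(1+Lg/\sqrt n)\,dP$, for a constant $L$. For large $n$ we have $P_1\in\mathcal P_q(3K)$ and $d_H^2(P,P_1)\le4L^2/n$, and $\mathcal N(P)$ contains $P_1$ and $\mathcal Q(P_1)$. Passing from $P$ to $P_1$ changes the variance (if $k=2$) or the skewness (if $k=3$) by
$$L\,\mathbb E|\psi_k(Z)|/\sqrt n+O(L^2/n).$$

For $k=2$, (5) gives $\|J_n(P)-J_n(P_1)\|\ge(cL\,\mathbb E|\psi_2|-C)/\sqrt n$. For $k=3$, apply (10) to both $P$ and $P_1$ and use (1). This gives
$$\sup_{Q\in\mathcal Q(P)\cup\mathcal Q(P_1)}\|J_n^{\rm st}(P)-J_n^{\rm st}(Q)\|\ge(cL\,\mathbb E|\psi_3|-C)/n.$$
Neither $c$ nor $C$ depends on $L$, so we can fix $L$ to make the relevant numerator at least $1$. All these alternatives are within squared Hellinger distance $(8L^2+2h_0)/n$ of $P$. Lemma 3 with $\eta=0$ now gives (12).

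*Case 2: $\psi_k(Z)=0$ almost surely.* Then $P$ has at most $k$ support points. By Chebyshev's inequality, with probability at least $7/8$ the counts of the first $k-1$ points are within $2\sqrt n$ of their means. So some vector of counts has probability at least $cn^{-(k-1)/2}$, and for large $n$ it has $\hat\sigma>0$. The relevant statistic thus has an atom of at least this mass at some point $t_0$.

Let $Q_\eta=(1-\eta)P+\eta\delta_z$, where $z$ is the largest support point if $k=2$ and the smallest if $k=3$. Fix $n$ and let $\eta\downarrow0$. Then $Q_\eta\in\mathcal N(P)$ eventually, and $d_H(P,Q_\eta)\to0$. On each of the finitely many samples with $\hat\sigma>0$, recentering at $\mu(Q_\eta)$ strictly increases the statistic, by an amount tending to zero. The CDF at $t_0$ under $Q_\eta$ therefore loses the atom in the limit. Lemma 3 gives (12). ∎

**Proof of Corollary 1.** The upper bounds follow from Theorems 1 and 2 and Proposition 1. For the lower bounds, apply the proof of Theorem 3(b) to the uniform law $P$ on $[-\sqrt3,\sqrt3]$. It lies in $\mathcal P_q(\sqrt3)$ and falls under Case 1.

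Every alternative used lies in $\mathcal P_q(7)$ and has standard deviation in $[1/2,2]$. For large $n$ it also dominates $P/4$ on $[-1,1]$. Its standardization therefore dominates $1/(16\sqrt3)>1/30$ times Lebesgue measure on an interval of length $1$. So $P$ and all the alternatives belong to the stated classes, and the two-point bounds are minimax lower bounds. ∎
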